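# Maxima of sums and the price of an unknown error distribution in conditional tests for covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Tests for significant covariates, given a conditioning set, often combine maximum- and sum-type statistics, and are meant to work when neither the scale nor the shape of the errors is known. We ask how much they must lose to the best test for normal errors. We allow any fixed design whose conditioning set has rank at most half the sample size, any family of alternatives, and independent sub-Gaussian errors with a common unknown variance. Let $n$ be the number of degrees of freedom left after conditioning. Suppose that some test for normal errors of unknown variance detects the family at signal strength $n^{\gamma}$. For $\gamma<1/3$ we prove that a suitable maximum of studentized quadratic statistics detects it at strength $n^{\max(\gamma,\,3\gamma-1/2)+o(1)}$, with size and power controlled uniformly over errors of bounded sub-Gaussian norm. No test has a better guarantee over all designs and alternatives. For $\gamma>1/3$ there are alternatives that no such uniformly valid test detects at any strength. If the first $D$ error moments are those of a normal law, statistics of degree $D$ move this breakdown exponent to $D/(2D+2)$, which is again sharp. The results establish existence and do not give a fast algorithm.

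*Some key words*: Conditional marginal regression; Detection boundary; Hybrid test; Minimax testing; Unknown variance.

## 1. INTRODUCTION

A common task in regression is to decide whether any of a large number of covariates $X$ affects a response once other covariates $Z$ have been accounted for. The covariates may be heavily correlated and may outnumber the observations. Little is usually known about the errors or the form of the signal.

Building on McKeague & Qian (2015), Tang et al. (2018) proposed a scale-invariant maximum of conditional marginal $t$-statistics. They combined it with a sum-type statistic to obtain power against both sparse and dense signals, and they did not assume normality. Related tests use partial covariances (Lan et al., 2014), power enhancement (Fan et al., 2015), sums of higher order (He et al., 2021) or lists of $F$-statistics (Baraud et al., 2003). These proposals raise a basic question. Can maxima of sums, with no knowledge of the scale or law of the errors, detect whatever can be detected under normality? We determine the exact guarantee at the level of exponents. With $n$ degrees of freedom, nothing is lost up to signal strength $n^{1/4}$. The worst-case loss then grows polynomially, and beyond strength $n^{1/3}$ it can be infinite.

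The closest earlier work falls into three groups. First, arbitrary alternatives have recently been studied for normal errors of known variance. Abdalla et al. (2026) bounded the detection radius from below by a correlation functional, and Zheng & Wang (2026) showed that a likelihood ratio test attains this bound up to a constant. With known variance the radius is always $O(n^{1/4})$, so the transitions found here do not arise. Second, Ingster et al. (2010) and Verzelen (2012) showed, for sparse alternatives and normal errors, that an unknown variance changes the detection boundary once it exceeds $n^{1/4}$. Third, Comminges et al. (2021) quantified the effect of an unknown error law on estimation in the sparse sequence model. Our comparison allows an unknown variance and an unknown law together, for every design and every family of alternatives.

The main work is the upper bound. We follow the Fisher information of a mixture of alternatives as the signal grows. Either it grows at least like the $(D+1)$th power of the squared signal strength, or a statistic of degree at most $D$ has power. An inequality for convex functions of a normal vector limits how long the first possibility can last.

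## 2. MAXIMA OF STUDENTIZED SUMS

### 2·1. *The conditional model*

Consider $N$ observations from
$$Y=Z\alpha+X\beta+\sigma e,$$
where $Z$ is a fixed $N\times q$ matrix of rank $q$, $X$ is a fixed $N\times d$ matrix, and $\alpha$, $\beta$ and $\sigma>0$ are unknown. We test $H_0:\beta=0$. Put $n=N-q$, and let the columns of $B$ be an orthonormal basis for the orthogonal complement of the columns of $Z$. Define
$$y=B^{\mathrm T}Y=\sigma(\theta+B^{\mathrm T}e),\qquad \theta=B^{\mathrm T}X\beta/\sigma,\qquad \hat y=n^{1/2}y/|y|.$$
Here $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. We call $|\theta|$ the signal strength. Fix an integer $D\ge2$ and a constant $b\ge2$.

*Assumption* 1. The conditioning set satisfies $q\le N/2$.

*Assumption* 2. The errors $e_i$ are independent, $E\exp(e_i^2/b^2)\le2$, and the first $D$ moments of each $e_i$ are those of $N(0,1)$.

Nothing is assumed about $X$ or $d$. For $D=2$, the moment condition only standardizes the errors. For $D=3$, it also holds for all standardized symmetric errors.

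A *normal-theory test* has size at most $0.1$, over all $\alpha$ and $\sigma$, when the errors are standard normal. It *detects* $\theta$ if, for such errors, its power is at least $0.9$ at every $(\alpha,\beta,\sigma)$ that gives this $\theta$. A *$D$-robust test*, and detection by it, are defined by imposing the same requirements under all errors satisfying Assumption 2.

Let $\mathcal T$ be any set of unit vectors in the column space of $B^{\mathrm T}X$, for example the directions produced by sparse $\beta$. Let $r(\mathcal T)$ be the infimum of those $\rho$ for which one normal-theory test detects every $\theta$ with $|\theta|\ge\rho$ and $\theta/|\theta|\in\mathcal T$. Define $r_D(\mathcal T)$ in the same way with $D$-robust tests, taking $\inf\emptyset=\infty$. Then $r\le r_{D+1}\le r_D$.

### 2·2. *Scans of order $D$*

For a nonzero polynomial map $u:\mathbb R^n\to\mathbb R^n$, define
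$$\delta u(y)=y^{\mathrm T}u(y)-\operatorname{div}u(y),\qquad S_u(y)^2=\sum_{j\ge0}\frac{|\nabla^ju(y)|^2}{j!},\qquad T_u=\frac{\delta u}{S_u}.$$
The numerator is the inner product of the response with the data-dependent regressor $u(y)$, corrected as in Stein (1981). The denominator is positive and serves as a standard error.

A *scan of order $D$* is specified by a finite list of nonzero maps $u_k$ of degree less than $D$, and weights $\ell_k\ge1$ with $\sum_k\exp(-\ell_k)\le1$. It rejects $H_0$ if $y\ne0$ and
$$\max_k\ \ell_k^{-1/2}\,|T_{u_k}(\hat y)|>\log^2n .$$

Let $a_j$ be the normalized $j$th column of $B^{\mathrm T}X$. The constant map $u=a_j$ gives $a_j^{\mathrm T}\hat y$, a monotone function of the $j$th conditional marginal $t$-statistic. A projection $u(y)=Py$ gives a monotone function of a partial $F$-statistic. When a common scale estimate is used, the hybrid statistic of Tang et al. (2018) is $\max_j\hat y^{\mathrm T}A_j\hat y$, where
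$$A_j=\omega a_ja_j^{\mathrm T}+(1-\omega)d^{-1}\sum_i a_ia_i^{\mathrm T}.$$
Scans of order two extend this construction by studentizing the quadratic forms and allowing any list of them.

THEOREM 1. *Under Assumptions 1 and 2 and $H_0$, the rejection probability of a scan of order $D$ tends to zero as $n\to\infty$, uniformly over designs, error laws and lists. In particular, all such scans are $D$-robust for $n\ge n_0(D,b)$.*

### 2·3. *Power relative to an arbitrary normal-theory test*

Put $\gamma_D=D/(2D+2)$, so that $\gamma_2=1/3$ and $\gamma_3=3/8$. The following is our main result.

THEOREM 2. *Let $\varepsilon>0$, and suppose that Assumption 1 holds and $n\ge n_0(D,b,\varepsilon)$. For every normal-theory test $\phi$ there is a $D$-robust scan of order $D$ with the following property. If $\phi$ detects $\theta$ and $|\theta|\le n^{\gamma_D-\varepsilon}$, then the scan detects $\lambda\theta$, under all errors satisfying Assumption 2, for every*
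$$\lambda\ \ge\ n^{\varepsilon}\left(1+|\theta|^2/n^{1/2}\right)^{1/(D-1)} .$$

One scan serves for all $\theta$ in this range. If $\phi$ adapts to unknown sparsity, or to any other feature of the signal, then so does the scan, up to the stated factor.

Applying the theorem to a test that detects all directions in $\mathcal T$ at strength $2n^\gamma$ gives the next result.

COROLLARY 1. *Fix $0<\gamma<\gamma_D$. Uniformly over designs satisfying Assumption 1 and sets with $r(\mathcal T)\le n^\gamma$,*
$$r_D(\mathcal T)\le n^{f_D(\gamma)+o(1)},\qquad f_D(\gamma)=\gamma+\frac{\max(0,\,2\gamma-1/2)}{D-1},$$
*and this bound is achieved by a scan of order $D$.*

In particular $f_2(\gamma)=\max(\gamma,3\gamma-1/2)$. For any $\gamma<1/2$, the loss in the exponent can be made arbitrarily small by a finite choice of $D$.

### 2·4. *Limits that apply to all tests*

THEOREM 3. *Suppose that $q=0$, $X$ has rank $n$, and $n\ge n_0(D,b)$.*

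(i) *For every $D\ge2$ there is a set $\mathcal T$ such that*
$$r(\mathcal T)\le r_{D+1}(\mathcal T)\le n^{\gamma_D}\log^2n,\qquad r_D(\mathcal T)=\infty .$$

(ii) *For $D\in\{2,3\}$ and $n^{1/2}\le s\le n/4$ there is a set $\mathcal T$ such that*
$$r(\mathcal T)\le r_{D+1}(\mathcal T)\le(ns^{D-1})^{1/(2D+2)}\log^2n,\qquad r_D(\mathcal T)\ge s^{1/2}/8 .$$

Part (i) shows that the breakdown exponent $\gamma_D$ is sharp for every $D$. Part (ii), with $s=n^{2f_D(\gamma)}(\log n)^{-12}$, shows that $f_2$ and $f_3$ are sharp for $1/4<\gamma<\gamma_D$. Both lower bounds hold for all $D$-robust tests. Thus, when the shape of the errors is unknown, maxima of studentized quadratic statistics have the best possible guarantee at the level of exponents.

The signals behind (ii) have about $s$ large coordinates of equal magnitude. Under normality they are revealed by sample skewness or kurtosis, but they can also be explained by non-normal errors. Absorbing a signal into the error law in this way is a familiar device; see Comminges et al. (2021).

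## 3. WHY STATISTICS OF LOW ORDER SUFFICE

Let $\mathbb S=\{x\in\mathbb R^n:|x|^2=n\}$ and
$$P_{x,v}=N\{v^{1/2}x,(1-v)I\}\qquad(x\in\mathbb S,\ 0\le v\le1).$$
This is the law of $y$ under normal errors when $\theta=\{v/(1-v)\}^{1/2}x$ and $\sigma^2=1-v$. It has the same expected squared length as $N(0,I)$. Define the noncentrality of $u$ by
$$\Delta_u(x,v)=\frac{|E\,\delta u(W)|}{\{E\,S_u(W)^2\}^{1/2}},\qquad W\sim P_{x,v}.$$

PROPOSITION 1. *Let $\varepsilon>0$ and $n\ge n_0(D,\varepsilon)$. Let $\pi$ be a finitely supported law on $\mathbb S$ such that $\int P_{x,v_0}\,d\pi(x)$ is at total variation distance at least $1/2$ from $N(0,I)$. If*
$$n^\varepsilon v_0(1+nv_0^2)^{1/(D-1)}\le V\le1,\tag{1}$$
*then there are a nonzero polynomial map $u$ of degree less than $D$ and a number $m\ge1$ such that*
$$\pi\{x:\Delta_u(x,V)\ge m^{1/2}\log^3n\}\ge\exp(-m).$$

The fraction of alternatives caught by $u$ pays for its weight in a list, so a greedy construction leads to Theorem 2. The proof of Proposition 1 uses the following inequality. Throughout, $G$ denotes a standard normal vector.

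PROPOSITION 2. *Let $n\ge2$, and let $F$ be a smooth convex function on $\mathbb R^n$ whose derivatives all have polynomial growth. For every $j\ge2$,*
$$|E\nabla^jF(G)|^2\le C_j(\log n)^{j-2}\,|E\nabla^2F(G)|\,\{E|\nabla^2F(G)|^2\}^{1/2},$$
*where $C_j$ depends only on $j$.*

This is in the spirit of the theorem of Benjamini et al. (1999) for monotone Boolean functions, and of the analogy between monotonicity and convexity developed by De et al. (2021). The tensor decomposition in its proof was suggested by strong subadditivity of quantum entropy (Lieb & Ruskai, 1973) and by pendent pairs of symmetric submodular functions (Queyranne, 1998), although neither result is used.

## 4. DISCUSSION

Theorem 2 supports the form of the hybrid test of Tang et al. (2018), but does not show that their particular quadratic forms are optimal. Our list depends on the design and on the test to be matched, and it may be exponentially long.

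The comparison ignores subpolynomial factors. It requires a common error variance and sub-Gaussian tails. Sharpness refers to the worst case over designs and alternatives, and a particular family may lose less. For $D\ge4$ we have determined the breakdown exponent, but we do not know whether $f_D(\gamma)$ is sharp for $1/4<\gamma<\gamma_D$.

## APPENDIX

### A·1. *Preliminaries*

Positive constants $c$ and $C$ depend only on $D$, $b$ and $\varepsilon$, or on $j$ in § A·6. Outside § A·6, $n$ is large in terms of these quantities. Ratios $0/0$ are read as zero.

Let $H_sf(y)=Ef(y+s^{1/2}G)$. On polynomials, $H_s$ preserves degree, commutes with derivatives and has an inverse $H_{-s}$. Parseval's identity for the Hermite expansion is
$$E|f(y+s^{1/2}G)|^2=\sum_{j\ge0}s^j|\nabla^jH_sf(y)|^2/j!.\tag{A1}$$
Define $S_f$ as in § 2·2 for any tensor-valued polynomial $f$. If $f$ has degree at most $D$, Taylor's formula gives
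$$|\nabla^jf(y+z)-\nabla^jf(y)|\le C|z|S_f(y)\qquad(|z|\le1,\ j\ge0).\tag{A2}$$

We use three standard inequalities.

(a) A nonzero real polynomial $f$ of degree at most $D$ satisfies $\operatorname{pr}[|f(G)|\le t\{Ef(G)^2\}^{1/2}]\le Ct^{1/D}$ (Carbery & Wright, 2001).

(b) Let $\|\cdot\|$ be the operator norm. If $d_1\times d_2$ matrices $M_a$ satisfy $\|\sum M_aM_a^{\mathrm T}\|\le\nu$ and $\|\sum M_a^{\mathrm T}M_a\|\le\nu$, then $\operatorname{pr}(\|\sum G_aM_a\|\ge t)\le(d_1+d_2)\exp\{-t^2/(2\nu)\}$ (Tropp, 2012).

(c) If $E\exp f(U,w)\le3$ for every fixed $w$, then $Ef(U,W)\le I(U;W)+\log3$, where $I$ is mutual information. This is the Donsker–Varadhan inequality, used here to bound a selection effect as in Russo & Zou (2020).

LEMMA A1. *Under Assumption 2, a tensor-valued polynomial $f$ of degree at most $D$ satisfies $Ef(e)=Ef(G)$ and $E|f(e)|^2\le CE|f(G)|^2$.*

*Proof.* The first claim follows from independence and the matching moments. For the second, expand $f$ in products of normalized Hermite polynomials. Those of degrees $1,\ldots,D$ have mean zero under each $e_i$, so products involving different sets of coordinates are orthogonal. Each set carries at most $D^D$ products, and each product has second moment at most $C$. □

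### A·2. *Proof of Theorem* 1

The next proof studentizes one half of a split observation by the other, an idea also found in Kim & Ramdas (2024).

LEMMA A2. *Let $u$ have degree less than $D$. Then $E\exp\{T_u(G)^2/8\}\le2^{1/2}$. Under Assumptions 1 and 2, with $\Omega=\{\max_i|e_i|\le\log n\}$,*
$$\operatorname{pr}\{\Omega,\ |T_u(B^{\mathrm T}e)|>t\}\le2\exp(-ct^2/\log^2n)\qquad(t>0).$$

*Proof.* Let $e'$ be an independent copy of $e$. Put $U=B^{\mathrm T}e$, $U'=B^{\mathrm T}e'$ and $w=H_{-1}u$. Lemma A1, Gaussian integration by parts and (A1) give
$$E\{(U-U')^{\mathrm T}w(U+U')\mid e\}=\delta u(U),\qquad E\{|w(U+U')|^2\mid e\}\le CS_u(U)^2 .$$
By the Cauchy–Schwarz inequality,
$$T_u(U)^2\le CE(Q^2\mid e),\qquad Q=(U-U')^{\mathrm T}w(U+U')/|w(U+U')| .$$
For normal errors we may take $C=1$, and $Q\sim N(0,2)$. Jensen's inequality gives the first claim.

In general $Q=(e-e')^{\mathrm T}a$, where $|a|\le1$ and $a$ depends only on $e+e'$. Given $e+e'$ and all the $|e_i-e_i'|$, the signs of the differences are independent and symmetric. With $\Omega'=\{\max_i|e_i-e_i'|\le2\log n\}$, it follows that
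$$E\exp\{Q^21_{\Omega'}/(16\log^2n)\}\le2^{1/2}.$$
On $\Omega$, the conditional probability given $e$ that $\Omega'$ fails is at most $2N\exp(-b^{-2}\log^2n)$. Since $|Q|\le|e-e'|$, the complement of $\Omega'$ then contributes at most one to $E(Q^2\mid e)$. The inequalities of Jensen and Markov finish the proof. □

Write $u_\kappa(y)=u(\kappa y)$, and let $\mathcal K$ be the set of multiples of $1/n$ in $[1/2,2]$.

LEMMA A3. *Let $u$ have degree less than $D$. Suppose that $|z|$ and $|z'|$ are within $\log n$ of $n^{1/2}$, and that $z/|z|$ and $z'/|z'|$ are within $1/n$ of each other. Then*
$$|T_u(z')|\le C\Big\{\max_{\kappa\in\mathcal K}|T_{u_\kappa}(z)|+\log n\Big\}.$$

*Proof.* Choose $\kappa\in\mathcal K$ within $1/n$ of $|z'|/|z|$. Then $|\kappa-1|\le Cn^{-1/2}\log n$ and $|z'-\kappa z|\le4n^{-1/2}$. By (A2) and $|\operatorname{tr}M|\le n^{1/2}|M|$,
$$S_u(z')\ge S_u(\kappa z)/2,\qquad|\delta u(z')-\delta u(\kappa z)|\le CS_u(\kappa z).$$
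The claim follows from $S_{u_\kappa}(z)\le2^DS_u(\kappa z)$ and the identity
$$\delta u(\kappa z)=\kappa\,\delta u_\kappa(z)+(\kappa^2-1)(\operatorname{div}u)(\kappa z).\qquad\square$$

Under $H_0$, $\hat y$ has the direction of $B^{\mathrm T}e$. The squared length of $B^{\mathrm T}e$ has mean $n$ and variance at most $Cn$. Hence, with probability tending to one, $\Omega$ holds and Lemma A3 applies to $z=B^{\mathrm T}e$ and $z'=\hat y$. By Lemma A2, the probability of this event together with rejection is at most
$$\sum_k4n\exp(-c\ell_k\log^2n)\le n^{-1}\sum_k\exp(-\ell_k)\le n^{-1}.$$
This proves Theorem 1. □

### A·3. *Proof of Theorem* 2

We first turn a large noncentrality into power.

LEMMA A4. *For each nonzero $u$ of degree less than $D$ there is a family $\mathcal U(u)$ of at most $n^5$ such maps with the following property. Suppose that $x,x'\in\mathbb S$, $|x-x'|\le1/n$, $|V-V'|\le n^{-4}$ and $\theta=\{V'/(1-V')\}^{1/2}x'$. Under Assumptions 1 and 2, with probability at least $0.9$,*
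$$\max_{w\in\mathcal U(u)}|T_w(\hat y)|\ge c\Delta_u(x,V)-C\log n .$$

*Proof.* Put $p=\delta u$ and $u^g(z)=(H_{-1}u)(z+g)$. Fix $z$ and let $g$ be standard normal. By (A1), $ES_{u^g}(z)^2\le2^DS_u(z)^2$.

The mean $j$th derivative of $\delta u^g(z)$ with respect to $g$ is $\sum_iz_i\nabla^ju_i(z)-\nabla^j\operatorname{div}u(z)$. By the product rule, this differs from $\nabla^jp(z)$ by at most $j|\nabla^{j-1}u(z)|$ in norm. Therefore (A1) gives
$$\{E\,\delta u^g(z)^2\}^{1/2}\ge S_p(z)-CS_u(z).$$
By (a) and Markov's inequality, with probability at least $1/2$,
$$|T_{u^g}(z)|\ge cS_p(z)/S_u(z)-C.\tag{A3}$$
Take a $(1/n)$-net, of size at most $\exp(n^2)$, of the ball of radius $2n^{1/2}$. Since $\exp(n^2)2^{-n^3}<1$, there are $n^3$ vectors $g$ such that (A3) holds at each net point for at least one of them. Let $\mathcal U(u)$ consist of the maps $(u^g)_\kappa$ for these $g$ and all $\kappa\in\mathcal K$.

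Now put $W=V^{1/2}x+(1-V)^{1/2}B^{\mathrm T}e$ and $m_j=|E\nabla^jp(W)|$. By Lemma A1 the $m_j$ are the same as for normal errors. That lemma and (A1) also give
$$E|\nabla^jp(W)-E\nabla^jp(W)|^2\le C\sum_{i>j}m_i^2 .$$
For a small constant $t\in(0,1)$, choose $j\le D$ to maximize $t^{-j}m_j$. Then $m_j\ge t^Dm_0$, and $m_i\le tm_j$ for $i>j$. Chebyshev's inequality shows that $S_p(W)\ge cm_0$ with probability at least $0.98$. Lemma A1 and Markov's inequality bound $S_u(W)$, and we obtain
$$\operatorname{pr}\{S_p(W)/S_u(W)\ge c\Delta_u(x,V)\}\ge0.96.$$

Define $W'$ like $W$, using $x'$ and $V'$. It has the direction of $\hat y$. We have $E|W|^2=n$ and $\operatorname{var}(|W|^2)\le Cn$. Thus, with probability tending to one, $|W|$ is within $(\log n)/2$ of $n^{1/2}$ and $|W-W'|\le2/n$. Let $z'$ be the net point nearest to $W$. By (A2), moving from $W$ to $z'$ changes $S_p$ and $S_u$ by factors of at most two. Apply (A3) at $z'$, and then Lemma A3 with $z=\hat y$. □

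*Reduction of the given test.* Let the columns of $B_0$ be an orthonormal basis for the column space of $Z$. Obtain $\bar\phi(y)$ by averaging $\phi$ over $B_0^{\mathrm T}Y\sim N(0,I)$. Its mean under $N(0,I)$ is at most $0.1$.

Suppose that $\phi$ detects $\theta$, and write
$$\rho=|\theta|,\qquad x'=n^{1/2}\theta/\rho,\qquad v=\rho^2/(n+\rho^2).$$
The Neyman–Pearson lemma gives $\rho\ge1$. Take $\sigma^2=1-v$, and draw $\alpha$ so that $B_0^{\mathrm T}(Z\alpha+X\beta)\sim N(0,vI)$. Then $B_0^{\mathrm T}Y$ is standard normal and independent of $y\sim P_{x',v}$. Hence $\bar\phi$ has mean at least $0.9$ under $P_{x',v}$.

*Construction of the list.* Consider each of the at most $n^8$ pairs $(v_0,V)$ of positive multiples of $n^{-4}$ that satisfy (1). Let $\mathcal X(v_0)$ be the set of $x\in\mathbb S$ for which $\bar\phi$ has mean at least $0.6$ under $P_{x,v_0}$. Every finitely supported law on this set meets the total variation condition of Proposition 1.

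Choose a $(1/n)$-net of $\mathcal X(v_0)$, contained in it, with at most $\exp(n^2)$ points. Apply Proposition 1 to the uniform law on the net, remove the points with $\Delta_u(x,V)\ge m^{1/2}\log^3n$, and repeat until no points remain. Each step removes a fraction at least $\exp(-m)$ of the remaining points. Therefore $\sum\exp(-m)\le1+n^2$, where the sum is over the steps.

For every pair and every step, put all members of $\mathcal U(u)$ in the list with weight $\ell=m+16\log n$. The sum of $\exp(-\ell)$ is at most $n^{13}(1+n^2)n^{-16}\le1$. This defines a scan, which is $D$-robust by Theorem 1.

*Power.* Let $\theta$ and $\lambda$ be as in Theorem 2, and round $v$ up to a multiple $v_0$ of $n^{-4}$. The total variation distance between $P_{x',v}$ and $P_{x',v_0}$ tends to zero, so $x'\in\mathcal X(v_0)$.

Put $L=(1+\rho^2/n^{1/2})^{1/(D-1)}$. Since $v_0\le2\rho^2/n$ and $\rho^2/n\le n^{-1/(D+1)-2\varepsilon}$,
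$$v_0(1+nv_0^2)^{1/(D-1)}\le8\rho^2L^2/n,\qquad\rho^2L^2/n\le4n^{-2\varepsilon}.$$
The parameter of $\lambda\theta$ satisfies
$$V'=\frac{\lambda^2\rho^2}{n+\lambda^2\rho^2}\ge\frac12\min\left(1,\frac{n^{2\varepsilon}\rho^2L^2}{n}\right)\ge\frac{n^{2\varepsilon}\rho^2L^2}{8n}.$$
Hence (1) holds when $V'$ is rounded up to a multiple $V$ of $n^{-4}$.

Some net point within $1/n$ of $x'$ was removed at a step $(u,m)$ for this pair. By Lemma A4, with probability at least $0.9$, a member $w$ of $\mathcal U(u)$ has
$$|T_w(\hat y)|\ge cm^{1/2}\log^3n-C\log n>(m+16\log n)^{1/2}\log^2n .$$
The scan then rejects. □

### A·4. *Proof of Theorem* 3

Take $B=I$, and let $h_j$ be the monic Hermite polynomials. We first choose a variable $\zeta$ whose first $D$ moments are standard normal.

For (i), start from the Gauss–Hermite law with $D+2$ nodes, which matches the normal moments through order $2D+3$. Multiply its probabilities by $1+th_{D+1}$, with $t>0$ small. The resulting variable $\xi$ is bounded by a constant $A\ge1$, matches the first $D$ normal moments and has $Eh_{D+1}(\xi)>0$. Put
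$$\zeta=\xi/(4A)+\{1-(4A)^{-2}\}^{1/2}G_0,$$
where $G_0$ is an independent standard normal variable. Set $s=n$ and $M=1$.

For (ii), put $M=(n/s)^{1/2}\ge2$. If $D=2$, let $\zeta=M$ with probability $1/(1+M^2)$, and $\zeta=-1/M$ otherwise. Then $Eh_3(\zeta)=M-1/M$. If $D=3$, let $\zeta=\pm M$ with probability $1/(2M^2)$ each, and $\zeta=0$ otherwise. Then $Eh_4(\zeta)=M^2-3$.

In all cases $Eh_{D+1}(\zeta)\ge cM^{D-1}$. Let $\mathcal T$ consist of the vectors $n^{-1/2}x$, with $x\in\mathbb S$, such that
$$\sum_ih_{D+1}(x_i)\ge c_0nM^{D-1},\qquad\sum_ix_i^{2D}\le C_0nM^{2D-2}.$$
Let $z$ be a vector of $n$ independent copies of $\zeta$. For suitable constants $c_0$ and $C_0$, with probability at least $3/4$,
$$z/|z|\in\mathcal T,\qquad|z|^2\ge n/4.\tag{A4}$$
In (i) this follows from the law of large numbers. In (ii) it follows from Chebyshev's inequality, because the $j$th sample moment has variance at most $M^{2j-2}/n=M^{2j-4}/s$.

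*Upper bounds.* Take $u(y)=\{h_D(y_1),\ldots,h_D(y_n)\}^{\mathrm T}$, so that $\delta u(y)=\sum_ih_{D+1}(y_i)$. For $W\sim P_{x,V}$ with $n^{-1/2}x\in\mathcal T$,
$$E\,\delta u(W)=V^{(D+1)/2}\sum_ih_{D+1}(x_i),\qquad ES_u(W)^2\le Cn(1+V^DM^{2D-2}).$$
Therefore
$$\Delta_u(x,V)\ge c\min\{V^{(D+1)/2}M^{D-1}n^{1/2},\ (nV)^{1/2}\}.$$
Put $\rho_0=(ns^{D-1})^{1/(2D+2)}\log^2n$. If $|\theta|\ge\rho_0$, then $V=|\theta|^2/(n+|\theta|^2)\ge\rho_0^2/(2n)$, so $\Delta_u(x,V)\ge c\log^6n$. Apply Theorem 1 and Lemma A4 with $D+1$ in place of $D$. The list $\mathcal U(u)$, with weights $5\log n$, gives $r_{D+1}(\mathcal T)\le\rho_0$.

*Lower bounds.* In (i) take any $V\in(0,1)$, and in (ii) take $V=1/(16M^2)$. Use normal errors, $\sigma^2=1-V$ and the random signal $\theta=\{V/(1-V)\}^{1/2}z$. This signal is available because $X$ has rank $n$.

The coordinates of $Y=V^{1/2}z+(1-V)^{1/2}G$ are independent and match the first $D$ normal moments. Each is the sum of a variable bounded by $1/4$ and a centred normal variable of variance at most one. Hence
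$$E\exp(Y_i^2/4)\le\exp(5/64)\,E\exp(5G_0^2/16)<2 .$$
The law of $Y$ is therefore a null law under Assumption 2, and any $D$-robust test rejects with probability at most $0.1$.

By (A4), such a test cannot detect every $\theta$ with direction in $\mathcal T$ and $|\theta|^2\ge nV/\{4(1-V)\}$. This gives the bound in (ii). Letting $V\to1$ gives the bound in (i). □

### A·5. *Proof of Proposition* 1

Put $\tau=\varepsilon/10$ and $v_1=v_0(1+nv_0^2)^{1/(D-1)}$, so that $v_1\le n^{-10\tau}V$. For $0<v<1$, draw $x\sim\pi$ and then $W\sim P_{x,v}$. Let $g$ be the log density of $W$ relative to $N(0,I)$. Differentiation gives
$$\nabla g(y)=\frac{E(v^{1/2}x-vy\mid W=y)}{1-v},\qquad\nabla^2g(y)=\frac{v\operatorname{cov}(x\mid W=y)}{(1-v)^2}-\frac{v}{1-v}I.\tag{A5}$$
Define
$$R(v)=Eg(W),\qquad J(v)=E|\nabla g(W)|^2,\qquad J_2(v)=E|\nabla^2g(W)|^2.$$
The law of $W$ follows the Ornstein–Uhlenbeck flow as $-\tfrac12\log v$ increases. The de Bruijn and Bakry–Émery identities (Bakry et al., 2014, Ch. 5) therefore read
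$$vR'(v)=J(v)/2,\qquad vJ'(v)=J(v)+J_2(v).$$
Thus $J(v)/v$ is nondecreasing and, since $R(0+)=0$, $R\le J/2$. Pinsker's inequality gives $J(v_0)\ge1$, while (A5) and Jensen's inequality give $J(v)\le nv/(1-v)$. In particular $v_0\ge1/(2n)$, and $1\le J\le n$ on $[v_0,1/2]$.

Let $g_x(z)=g\{v^{1/2}x+(1-v)^{1/2}z\}$, and set
$$p_j=\frac{E\,|E\{\nabla^jg_x(G)\mid x\}|^2}{(j-1)!\,(1-v)J}\qquad(j\ge1).$$
Applying (A1) to $\nabla g_x$ and $\nabla^2g_x$ gives
$$\sum_jp_j=1,\qquad\sum_jjp_j=1+(1-v)J_2/J\le vJ'/J.\tag{A6}$$

*Step* 1. We show that some $v\in[v_0,n^{2\tau}v_1]$ satisfies
$$J(4v)\le n^\tau J(v),\qquad p_1+\cdots+p_D\ge n^{-\tau}.\tag{A7}$$

Measure subsets of this interval by $dv/v$. The integral of $\log\{J(4v)/J(v)\}$ is at most $\log4\log n$. Hence the first inequality in (A7) fails only on a set $\mathcal B$ of measure at most $(\log4)/\tau$.

Suppose that the second inequality fails everywhere outside $\mathcal B$. By (A6), $vJ'/J\ge(D+1)(1-n^{-\tau})$ there. Integrating from $v_0$ yields, throughout the interval,
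$$J(v)\ge c(v/v_0)^{D+1}\ge cnv^2(v/v_1)^{D-1}.$$
In particular, $nv^2\le Cn^{-\tau}J$ on $[n^\tau v_1,n^{2\tau}v_1]$.

This subinterval has measure $\tau\log n$, and the integral of $vJ'/J$ over it is at most $\log n$. It therefore contains a point $v\notin\mathcal B$ with $vJ'/J\le2/\tau$. At this point $J_2\le2J/\tau$, and (A6) with Markov's inequality gives
$$\sum_{j\le4/\tau}p_j\ge1/2.\tag{A8}$$

By (A5), $g_x(z)+v|z|^2/2$ is convex. Apply Proposition 2 to this function and average over $x$, using the Cauchy–Schwarz and Minkowski inequalities. For $3\le j\le4/\tau$ we obtain
$$p_jJ\le C(\log n)^{j-2}\{(p_2J)^{1/2}+vn^{1/2}\}(J_2^{1/2}+vn^{1/2})\le C(\log n)^{j-2}n^{-\tau/2}J .$$
Also $p_1+p_2<n^{-\tau}$. This contradicts (A8).

Fix $v$ satisfying (A7), and fix $j\le D$ with $p_j\ge n^{-\tau}/D$. Then $v\le n^{-8\tau}V$.

*Step* 2. We construct a random polynomial map that is correlated with $\nabla g$ but carries little information about the point at which it is evaluated.

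Given $x$, let $W_1,\ldots,W_4$ be jointly normal, each with law $P_{x,v}$ and with pairwise covariance matrices $-vI$. An orthogonal transformation turns them into one observation from $P_{x,4v}$ and three independent standard normal vectors. Their unconditional joint law therefore has relative entropy $R(4v)$ with respect to the standard normal law. Since that law is a product,
$$I(W_1;W_2,W_3,W_4)\le R(4v)\le n^\tau J.\tag{A9}$$

Put $W_+=(W_1+W_2)/2$, $W_-=(W_3+W_4)/2$ and $G_1=(W_1-W_2)/2^{1/2}$. Then $G_1$ is standard normal and independent of $(x,W_+,W_-)$. Given $x$, both $W_+$ and $W_-$ have covariance $(1/2-v)I$, and their correlation in each coordinate is $-2v/(1-2v)$.

Let $A=\nabla^jH_{1/2}g$. The definition of $p_j$, and (A1) applied to $\nabla g$, give
$$E|E\{A(W_\pm)\mid x\}|^2\ge p_jJ,\qquad E|A(W_\pm)|^2\le CJ.$$
Expanding in Hermite polynomials given $x$ shows that
$$E\langle A(W_+),A(W_-)\rangle\ge p_jJ-CvJ\ge cn^{-\tau}J.$$

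Let $h^{(k)}$ be the Hermite tensor of order and degree $k$, characterized by $E\{f(G)h^{(k)}(G)\}=E\nabla^kf(G)$. Contracting $j-1$ positions of $A$, define
$$U(y)=A(W_-)\big[h^{(j-1)}\{(y-W_2)/2^{1/2}\}\big].$$
This polynomial map has degree less than $D$ and depends only on $(W_2,W_3,W_4)$. At $y=W_1=W_++G_1/2^{1/2}$, the argument of the Hermite tensor is $G_1$. Averaging first over $G_1$ gives
$$\begin{aligned}E\{\nabla g(W_1)^{\mathrm T}U(W_1)\}&=2^{-(j-1)/2}E\langle A(W_+),A(W_-)\rangle\ge cn^{-\tau}J,\\ ES_U(W_1)^2&\le CE|A(W_-)|^2\le CJ.\end{aligned}\tag{A10}$$

*Step* 3. Suppose that the proposition is false. Integrating the resulting tail bound gives, for every nonzero $u$ of degree less than $D$,
$$E_\pi\exp\{\Delta_u(x,V)^2/(2\log^6n)\}\le3.\tag{A11}$$
Write $W=v^{1/2}x+(1-v)^{1/2}G$, with $G$ independent of $x$, and define
$$\Psi_u(x,W)=(v^{1/2}x-vW)^{\mathrm T}u(W)/(1-v).$$
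We claim that, for every fixed $u$ of degree less than $D$,
$$E\exp\{n^{7\tau}\Psi_u(x,W)^2/S_u(W)^2\}\le3.\tag{A12}$$
To prove this, decompose $\Psi_u=\Psi_1-v\Psi_2$, where
$$\Psi_1=v^{1/2}x^{\mathrm T}u(W)-v\operatorname{div}u(W),\qquad\Psi_2=(1-v)^{-1/2}G^{\mathrm T}u(W)-\operatorname{div}u(W).$$

Given $x$, put $u^\circ(z)=u\{v^{1/2}x+(1-v)^{1/2}z\}$. Then $\delta u^\circ(G)=(1-v)^{1/2}\Psi_2$ and $S_{u^\circ}(G)\le S_u(W)$. By Lemma A2,
$$E\exp[\Psi_2^2/\{16S_u(W)^2\}]\le2^{1/2}.\tag{A13}$$

Next condition on $G$. Put $a=(v/V)^{1/2}\le n^{-4\tau}$ and $s=a^2(1-V)$, and define
$$u^*(y)=(H_{-s}u)\{ay+(1-v)^{1/2}G\}.$$
This map does not depend on $x$. If $W^*\sim P_{x,V}$ is a new observation, then $aW^*+(1-v)^{1/2}G\sim N(W,sI)$. Gaussian integration by parts and (A1), with expectations over $W^*$ only, give
$$E\,\delta u^*(W^*)=V^{1/2}x^{\mathrm T}u(W)-Va\operatorname{div}u(W)=\Psi_1/a,$$
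$$ES_{u^*}(W^*)^2=\sum_k(a^2+s)^k|\nabla^ku(W)|^2/k!\le S_u(W)^2 .$$
Hence $|\Psi_1|/S_u(W)\le a\Delta_{u^*}(x,V)$. Applying (A11) for each value of $G$,
$$E\exp[\Psi_1^2/\{2a^2S_u(W)^2\log^6n\}]\le3.\tag{A14}$$
Since $v\le a^2\le n^{-8\tau}$, the Cauchy–Schwarz inequality combines (A13) and (A14) into (A12).

Finally, draw $\tilde x$ from the conditional law of $x$ given $W_1$, independently of the other variables given $W_1$. Then $(\tilde x,W_1)$ has the law of $(x,W)$. Its mutual information with $(W_2,W_3,W_4)$ equals the left-hand side of (A9). Inequality (c), (A12) and $J\ge1$ give
$$E\{\Psi_U(\tilde x,W_1)^2/S_U(W_1)^2\}\le n^{-7\tau}(n^\tau J+\log3)\le3n^{-6\tau}J.$$
By (A5), $E\Psi_U(\tilde x,W_1)=E\{\nabla g(W_1)^{\mathrm T}U(W_1)\}$. Thus (A10) and the Cauchy–Schwarz inequality yield
$$cn^{-\tau}J\le(3n^{-6\tau}J)^{1/2}(CJ)^{1/2},$$
which is impossible for large $n$. □

### A·6. *Proof of Proposition* 2

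For a tensor $T$ and a set $\mathcal I$ of its positions, let $T_{\mathcal I}$ be the matrix whose rows are indexed by those positions and whose columns are indexed by the rest. Write $\|T\|_{\mathcal I}=\|T_{\mathcal I}\|$.

We may assume that $E\nabla^jF(G)\ne0$. Normalize it to a symmetric tensor $T^0$ with $|T^0|=1$. The matrix $T^0_{\{1\}}(T^0_{\{1\}})^{\mathrm T}$ has trace one. For $m\ge0$, let $\Pi_m$ be its spectral projection for $(4^{-m-1},4^{-m}]$. Assign its kernel to one further index $m$ with $n4^{-m}\le1$.

The projections sum to $I$, and at most $n$ of them are nonzero. The matrix $K=\sum_m2^{-m}\Pi_m$ satisfies $|K|^2\le5$. Let $\Pi_m^{(l)}$ denote $\Pi_m$ acting at position $l$, and define
$$\mathcal N_r(T)=\max_{l\ne r}\ \max_m\ 2^m\|\Pi_m^{(l)}T\|_{\{l\}}.$$
By symmetry, $\mathcal N_1(T^0)\le1$.

LEMMA A5. *If $T$ has order $k\ge3$ and $\mathcal N_1(T)\le1$, then $T=T_2+\cdots+T_k$, where $\mathcal N_1(T_i)\le1$ and*
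$$2^m\|\Pi_m^{(l)}T_i\|_{\{1,l\}}\le k\qquad(l\notin\{1,i\},\ m\ge0).$$

*Proof.* We first describe one splitting. Let $\mathcal N_1(Q)\le1$ and $i\ne1$. Let $\Gamma_m$ be the Gram matrix of the rows of $(\Pi_m^{(i)}Q)_{\{1,i\}}$, and let $P_m$ be its spectral projection for eigenvalues above $4^{-m}$.

The range of $P_m$ lies in $\mathbb R^n\otimes\operatorname{range}\Pi_m$. Hence $P=\sum_mP_m$ is an orthogonal projection, acting at positions $1$ and $i$, that commutes with each $\Pi_m^{(i)}$. Let $\operatorname{tr}_1$ denote the partial trace over position $1$. In the positive-semidefinite order, $P_m\preceq4^m\Gamma_m$ and $\operatorname{tr}_1\Gamma_m\preceq4^{-m}\Pi_m$. Consequently
$$\operatorname{tr}_1P\preceq I.\tag{A15}$$

We claim that, for all $m$ and all $l\notin\{1,i\}$,
$$\mathcal N_1(PQ)\le1,\qquad\mathcal N_1(Q-PQ)\le1,\tag{A16}$$
$$2^m\|\Pi_m^{(i)}(Q-PQ)\|_{\{1,i\}}\le1,\qquad2^m\|\Pi_m^{(l)}PQ\|_{\{1,l\}}\le1.\tag{A17}$$
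For (A16) at position $i$, take partial traces in $P_m\Gamma_m\preceq\Gamma_m$ and $(I-P_m)\Gamma_m\preceq\Gamma_m$. At any other position, $P$ and $I-P$ are contractions acting on the column index. The first bound in (A17) follows from the definition of $P_m$.

For the second bound, choose an orthonormal basis $(V_\nu)$ of the range of $P$, regarded as $n\times n$ matrices. Then (A15) says that $\sum_\nu V_\nu^{\mathrm T}V_\nu\preceq I$. Let $a,a',a''$ index positions $1,i,l$, and let $z$ index the remaining positions. We can write
$$(\Pi_m^{(l)}PQ)_{aa'a''z}=\sum_\nu(V_\nu)_{aa'}\,Q'_{\nu a''z},$$
where $Q'$ holds the coefficients of $\Pi_m^{(l)}Q$ in this basis. As a map from index $a''$ to $(\nu,z)$, $Q'$ has norm at most $2^{-m}$.

The map from $(a,a'')$ to $(a',z)$ defined by the display is a composition of two maps. The first applies $Q'$ and leaves $a$ unchanged, so its norm is at most $2^{-m}$. The second sends $(a,\nu)$ to $a'$ through the $V_\nu$ and leaves $z$ unchanged, so its norm is at most one by (A15). This proves (A17).

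Now put $Q_1=T$. For $i=2,\ldots,k-1$, split $Q_{i-1}$ at position $i$, and set $T_i=PQ_{i-1}$ and $Q_i=Q_{i-1}-T_i$. Put $T_k=Q_{k-1}$. For $i<k$, the conclusions are (A16) and (A17). For $T_k$, use (A16), (A17) and the identity $T_k=Q_l-\sum_{l<i<k}T_i$, valid for $2\le l<k$. □

Let $T_i[G]$ be the contraction of position $1$ of $T_i$ with $G$. Each matrix in the definition of $\mathcal N_i(T_i[G])$ is a Gaussian series. Its two variance parameters in (b) are
$$4^m\|\Pi_m^{(l)}T_i\|_{\{l\}}^2\le1,\qquad4^m\|\Pi_m^{(l)}T_i\|_{\{1,l\}}^2\le k^2.$$
There are at most $kn$ nonzero such matrices, each with dimensions at most $n^k$. A union bound gives
$$E\,\mathcal N_i(T_i[G])^4\le C\log^2n.\tag{A18}$$

Put $s=1/j$, $f_1=\langle\nabla^2F,K\rangle\ge0$ and $f_2=|\nabla^2F|^2$. We prove by induction that, for $2\le k\le j$, every tensor $T$ of order $k$, every position $r$ and every $y$,
$$|\langle\nabla^kH_{(k-2)s}F(y),T\rangle|\le C(\log n)^{(k-2)/2}\,\mathcal N_r(T)\{H_{(k-2)s}f_1(y)\}^{1/2}\{H_{(k-2)s}f_2(y)\}^{1/4}.\tag{A19}$$
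By symmetry of derivatives and homogeneity, we may take $r=1$ and $\mathcal N_1(T)=1$.

For $k=2$, the matrix $M=\nabla^2F(y)$ is positive semidefinite, so
$$|\langle M,T\rangle|^2\le\langle M,K\rangle\,\langle M,TK^{-1}T^{\mathrm T}\rangle\le\langle M,K\rangle\,|M|\,|TK^{-1}T^{\mathrm T}|.$$
Since $\|T\Pi_m\|\le2^{-m}$,
$$|TK^{-1}T^{\mathrm T}|^2=\sum_{m,m'}2^{m+m'}|\Pi_mT^{\mathrm T}T\Pi_{m'}|^2\le2\sum_m4^{-m}\operatorname{rank}(\Pi_m)\sum_{m'\ge m}2^{m-m'}\le20.$$
This proves (A19) for $k=2$.

For $k\ge3$, Lemma A5 and Gaussian integration by parts give
$$\langle\nabla^kH_{(k-2)s}F(y),T\rangle=s^{-1/2}\sum_{i=2}^kE\big\langle\nabla^{k-1}H_{(k-3)s}F(y+s^{1/2}G),\,T_i[G]\big\rangle .$$
Apply the induction hypothesis to the $i$th term with distinguished position $i$. Hölder's inequality with exponents $4,2,4$, together with (A18), proves (A19).

Finally, take $k=j$ and $T=T^0$, and average (A19) over $y\sim N(0,2sI)$. The total variance is $(j-2)s+2s=1$, so Hölder's inequality gives
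$$|E\nabla^jF(G)|\le C(\log n)^{(j-2)/2}\{Ef_1(G)\}^{1/2}\{Ef_2(G)\}^{1/4}.$$
The proposition follows because $Ef_1(G)\le5^{1/2}|E\nabla^2F(G)|$. □
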